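# Causal Coefficients under Fractured Geometry: Coalescent Orders and the Relevance Frontier of Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph first stage is useful in instrumental-variable estimation only if it locates enough exogenous treatment variation. We determine how much is enough. The first stage is an unknown bounded signal on an arbitrary connected weighted graph. It has Dirichlet energy at most $B$ outside an unknown set of fractured edges of total leverage at most $k$. Errors are independent across units, heteroskedastic, and endogenous. Up to logarithmic factors, the first-stage strength that is necessary and sufficient for estimating the causal coefficient to accuracy $\varepsilon$ is
$$
\varepsilon^{-2}+k+\min_m\{m+B/d_{(m+1)}\}+\min_j\{\sqrt j/\varepsilon+B/\mu_{j+1}\},
$$
where $d_{(m)}$ are the ordered degrees and $\mu_j$ the Laplacian eigenvalues. One polynomial-time control-function estimator attains this frontier without knowing $B$, $k$, or $\varepsilon$. Its confidence interval is valid in finite samples even when the graph is wrong. We also locate a second threshold, at which the first stage becomes recoverable and inference matches an oracle that knows it. The upper bounds rest on a structural theorem. Every graph has a signal-independent random vertex order along which step functions approximate smooth signals as well as Laplacian eigenvectors do, while a fracture costs only its leverage, both up to logarithms.

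**Keywords:** generated controls, weak instruments, graph signal processing, random spanning forests, minimax theory

## 1. Introduction

A control-function estimator splits treatment into a systematic part and a residual, then conditions on the residual in the outcome equation. Wu, Chen, Xie, Lian, and Chen [1] study this split when the systematic part is smooth on a feature graph except across unknown boundaries. They argue that a first stage must be assessed by its fidelity, by the treatment variation it leaves, and by the suitability of the graph. They also propose a rule for abstaining.

That argument raises a question about the problem itself. Given a graph, when do the data determine the causal coefficient, and can an observable statistic tell? The results of [1] do not settle this. Their frontier ranges over directions in a realized sample, including directions that no estimator can find. Their rate theorem needs a manifold and an unproved condition on the learned conductances. Their abstention rule has no risk guarantee.

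We answer the question on every graph, up to logarithmic factors. There are three results.

- **A relevance frontier and an optimal abstention rule.** Theorem 3 gives matching upper and lower bounds on the first-stage strength needed for each accuracy. The upper bound is attained by an interval that is valid whatever the first stage and whose width is known before outcomes are read.
- **A separate threshold for oracle inference.** Theorem 4 shows that oracle inference and recovery of the first stage become possible at the same strength. That strength can be polynomially larger than the one needed for consistency. Between the two, the coefficient is estimable although, in the worst case, every fitted first stage is asymptotically orthogonal to the truth.
- **A one-dimensional representation of every graph.** Theorem 1 constructs a single random order that serves all signals, all fracture sets, and all scales. It plays the role that a space-filling curve plays on a grid.

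## 2. Related Work

**Weak and many instruments.** With $j$ known instruments, consistency is governed by the ratio of the concentration parameter to $\sqrt j$ [2, 3]. Sample splitting and jackknifing remove own-observation bias [4, 5], and regularized versions allow more instruments than observations [6]. Sparse or machine-learned first stages give oracle inference when they are consistent [7, 8]. Our spectral term extends the $\sqrt j$ law, which also governs nonparametric detection [9]. Unknown fractures add a difficulty that fixed linear instruments do not resolve (Section 7).

**Graph regularization.** Laplacian smoothing has minimax guarantees on suitable neighborhood graphs [10]. On general graphs, depth-first orders and random spanning trees have been used for prediction, detection, and denoising [11, 12, 13]. Fan and Guan [14] obtain minimax denoising of piecewise constant signals. Measuring a cut by effective resistance comes from [11, 12, 14]. The guarantees in [11–14] involve cuts or total variation, and they do not match the Laplacian spectrum on smooth signals. Random rooted forests have been used for multiresolution analysis, with a Jackson-type inequality [15], and for computing resolvents [16]. A single forest can have far more trees than the graph has low frequencies. The coupling in Section 4.1 removes that excess.

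**Borrowed tools.** We use Wilson's algorithm [17, 18], the time-reversal argument of Lyons and Zheng [19], correlated sampling [20], and wavelet thresholding [21]. Bounding the smoothness of a transition kernel by its entropy follows the idea in [22]. The interval is of Anderson–Rubin type [23]. One lower bound exchanges signal and noise, as in classical errors-in-variables arguments [24].

**Positioning.** Table 1 compares the closest results.

| Work | First stage | Guarantee |
|---|---|---|
| Many weak instruments [2, 3] | Known linear space | Consistency threshold |
| Tree and cut methods [12, 14] | Piecewise constant, any graph | Detection or denoising |
| Anisotropic heat flow [1] | Piecewise smooth, manifold graph | Conditional upper bound |
| This work | Piecewise smooth, any graph | Upper and lower bounds for the coefficient at every accuracy |

*Table 1. Positioning by first-stage class and guarantee.*

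## 3. Problem Formulation

We condition on the instruments. They determine a connected graph on $\{1,\dots,n\}$, $n\ge2$, with positive edge weights $w_e$. Its Laplacian $L$ has eigenvalues $0=\mu_0<\mu_1\le\dots\le\mu_{n-1}$ and orthonormal eigenvectors $\phi_j$. Its weighted degrees $d_i$ are ordered as $d_{(1)}\le\dots\le d_{(n)}$. Set $\mu_n=d_{(n+1)}=\infty$ and $\Lambda=1+\log n$. The letters $c,C$ denote positive universal constants.

We observe
$$
x=g+v,\qquad y=c_0\mathbf 1+\beta x+\xi, \tag{1}
$$
where $g\in\mathbb R^n$ and $c_0,\beta\in\mathbb R$ are unknown.

**Assumption 1 (Errors).** The pairs $(v_i,\xi_i)$ are independent across $i$. For all real $\theta$, both $\mathbb E\exp(\theta v_i)$ and $\mathbb E\exp(\theta\xi_i)$ are at most $\exp(\theta^2/2)$.

Dependence within a pair is unrestricted and may vary with $i$. The linear outcome model of [1] corresponds to $\xi=\gamma_0u+\epsilon$. Assumption 1 is in force throughout.

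### 3.1 Fractured First Stages

For an edge $e=\{i,i'\}$, put $b_e=\mathbf 1_i-\mathbf 1_{i'}$. Its *leverage* is its weight times its effective resistance, $\ell_e=w_eb_e^\top L^\dagger b_e\le1$. For an edge set $F$, let
$$
\ell(F)=\sum_{e\in F}\ell_e,\qquad \mathcal E_F(g)=\sum_{e\notin F}w_e(b_e^\top g)^2 .
$$
For $B\ge0$ and $0\le k\le n$, define
$$
\mathcal G(B,k)=\{g:\ \|g\|_\infty\le1,\ \text{and }\ell(F)\le k,\ \mathcal E_F(g)\le B\text{ for some }F\}.
$$
This is a graph version of the Mumford–Shah class [25]. Fractures need not enclose regions, and jumps have no minimum size.

With $H=I-\mathbf 1\mathbf 1^\top/n$, the *strength* of the first stage is $r(g)=\|Hg\|^2$. Let $\mathcal M(B,k,r)$ contain the models (1) with $g\in\mathcal G(B,k)$ and $r(g)\ge r$.

### 3.2 The Two Thresholds

For $0<\varepsilon\le1$, put
$$
\mathfrak D=\min_{0\le m\le n}\Big\{m+\frac B{d_{(m+1)}}\Big\},\qquad
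\mathfrak S(\varepsilon)=\min_{0\le j<n}\Big\{\frac{\sqrt j}\varepsilon+\frac B{\mu_{j+1}}\Big\}.
$$
The *relevance frontier* and the *recovery threshold* are, respectively,
$$
\mathfrak R(\varepsilon)=\varepsilon^{-2}+k+\mathfrak D+\mathfrak S(\varepsilon),\qquad
\mathfrak F=1+k+\min_{0\le j<n}\Big\{j+\frac B{\mu_{j+1}}\Big\}. \tag{2}
$$

## 4. Coalescent-Order Residualization

The method first draws an order and two folds from the graph alone. It then uses treatments to build and select a generated control. Outcomes enter only the final regression.

### 4.1 Coalescing Forests and the Order

For $q>0$, a *$q$-forest* is a random rooted spanning forest with probability proportional to $q^{\#\text{roots}}\prod_ew_e$, the product being over its edges. The root of vertex $i$ has law $S(i,\cdot)$, where $S=q(qI+L)^{-1}$.

A *round* with parameter $p\in\{1,\dots,n-1\}$ moves a set $A$ of active vertices. Put $q=\mu_p/(20\log n)$. Call $i\in A$ *alone* in a forest if its tree contains no other vertex of $A$.

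1. Draw a common $q$-forest $\Phi$.
2. Draw independent standard exponentials $E_1,\dots,E_n$. For $i\in A$, set $Y_i=\arg\min_uE_u/S(i,u)$.
3. For each $i\in A$, draw a private $q$-forest $\Phi_i$ conditioned on the root of $i$ being $Y_i$. Steps 2 and 3 are independent of $\Phi$.
4. Vertex $i$ *switches* if it is alone in both $\Phi$ and $\Phi_i$. Its path $\gamma_i$ is its path to the root in $\Phi_i$ if it switches, and in $\Phi$ otherwise.

The endpoints of these paths form the next active set $A'$.

A *passage* is a directed edge together with a nonempty set of active vertices that traverse it. Each edge of $\Phi$ gives one passage with the set of nonswitching active vertices that use it, if there are any. Each edge on the path of a switching vertex $i$ gives one passage with the set $\{i\}$.

Let $n_t=(7/8)^tn$, and let $T$ be the last $t$ with $n_t\ge1$, so that $T\le7.5\log n$. Start with all vertices active. Run rounds $t=1,\dots,T$ with parameters $\lfloor n_t\rfloor$ and fresh randomness. Let $X_t(i)$ be the position after round $t$ of the particle started at $i$, and let $\mathcal P_t$ be the partition into fibers of $X_t$.

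The blocks of all $\mathcal P_t$, together with the sets $X_{t-1}^{-1}(U)$ for passage sets $U$ of round $t$, are pairwise nested or disjoint (Appendix A.2). A depth-first traversal of their inclusion tree orders the vertices so that all these sets are intervals. This is the *coalescent order*.

### 4.2 Graph-Matched Folds

Each vertex $i$ picks a neighbor $i^+$ with probability $w_{ii^+}/d_i$. Among the picked edges, take an inclusion-minimal set covering all vertices. It is a disjoint union of stars. Divide the vertices of each star into *cells* of size two or three.

Split each cell into two nonempty parts. An independent fair coin assigns one part to fold $V_1$ and the other to $V_2$. For $a\in\{1,2\}$, fix a representative of $V_a$ in each cell. Let $J_az$ copy the representative's value of $z$ to its whole cell. Then $J_az$ depends only on $z|_{V_a}$, and $\|J_a\|_{\rm op}^2\le3$. Let $H_a$ be the orthogonal projector onto vectors supported on $V_a$ with sum zero.

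### 4.3 Generated Control and Outcome-Free Selection

Bisect the ordered vertex list recursively, as evenly as possible. Each bisected interval supports a unit vector that is constant on both halves and sums to zero. Together with the normalized constant, these vectors form the Haar basis. Let $\eta$ soft-threshold Haar coefficients at $\tau=\sqrt{6\log n}$, and let $\Pi_t$ average over the blocks of $\mathcal P_t$. For $0\le t\le T$, define
$$
\mathcal T_t(z)=\Pi_tz+\eta\big((I-\Pi_t)z\big),\qquad
h_t=H_1\mathcal T_t(J_2x)+H_2\mathcal T_t(J_1x). \tag{3}
$$
The generated control and its relevance are
$$
\hat v_t=Hx-\frac{\langle h_t,x\rangle}{\|h_t\|^2}h_t,\qquad
\kappa_t=\frac{\langle h_t,x\rangle^2}{n\|h_t\|^2},
$$
with $0/0=0$. The residual of $x$ on $(\mathbf 1,\hat v_t)$ is $Hx-\hat v_t$, so $\kappa_t$ is exactly the relevance statistic of [1].

Choose $\hat t$ to maximize $\kappa_t$, and write $h=h_{\hat t}$. Report the coefficient of $x$ in the regression of $y$ on $(\mathbf 1,x,\hat v_{\hat t})$, together with a half-width:
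$$
\hat\beta=\frac{\langle h,y\rangle}{\langle h,x\rangle},\qquad
W=\frac{z_\alpha}{\sqrt{n\kappa_{\hat t}}},\qquad
z_\alpha=2\sqrt{\log\{4(T+1)/\alpha\}}. \tag{4}
$$
If $\kappa_{\hat t}=0$, set $\hat\beta=0$ and $W=\infty$.

Given the eigenvalues, the expected number of arithmetic operations is polynomial in $n$. Forests can be sampled edge by edge using Kirchhoff's formula. Step 3 can be done by rejection, which takes $\sum_uS(i,u)/S(i,u)=n$ trials on average.

## 5. A Graph-to-Instrument Certificate

Let $\mathrm{br}(s)$ count the consecutive pairs in the coalescent order at which a vector $s$ changes value. All proofs are in Appendix A.

**Theorem 1 (Coalescent order).** On every connected weighted graph and for every $0\le j<n$, there is a deterministic level $t=t(j)$ with the following property. For every $g\in\mathbb R^n$ and every edge set $F$, one can write $g=f+s+\varrho$, where $f$ is constant on the intervals of $\mathcal P_t$ and
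$$
\mathbb E|\mathcal P_t|\le32(j+1),\qquad
\mathbb E\,\mathrm{br}(s)\le15\,\ell(F)\log n,\qquad
\mathbb E\|\varrho\|^2\le300\,(\log n)^2\,\frac{\mathcal E_F(g)}{\mu_{j+1}} .
$$

Without fractures, $\mathcal E_\varnothing(g)/\mu_{j+1}$ is the worst-case squared error of the first $j+1$ eigenvectors, and no subspace of that dimension has a smaller one. Theorem 1 nearly matches it with step functions on an order chosen before $g$ and $F$. The forests keep the number of passages through each edge small. The correlated endpoints merge particles whose paths would not have met.

**Proposition 2 (Instrument certificate).** Let $g\in\mathcal G(B,k)$ and $r=r(g)\ge1$. For $0\le j<n$ and $0\le m\le n$, put
$$
\Delta=1+m+\frac B{d_{(m+1)}}+\Lambda^3k+\frac{\Lambda^2B}{\mu_{j+1}} .
$$
Then, at $t=t(j)$,
$$
\mathbb E\|h_t-Hg\|^2\le C(j+\Delta),\qquad
\mathbb E\big(\langle h_t,x\rangle-r\big)^2\le C(j+r\Delta). \tag{5}
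$$

The first bound makes the instrument accurate when $r\gg j+\Delta$. The second makes it relevant already when $r\gg\sqrt j+\Delta$.

## 6. The Relevance Frontier and Inference

**Theorem 3 (Relevance frontier of every graph).** Fix $\alpha\in(0,1)$. There is $C_\alpha$, depending only on $\alpha$, such that the following hold for every connected weighted graph, all $B$ and $k$, and every $\varepsilon\in(0,1]$.

1. *Validity.* For every $g\in\mathbb R^n$, $\ \mathbb P(|\hat\beta-\beta|\le W)\ge1-\alpha$.
2. *Attainment.* If $r\ge C_\alpha\Lambda^3\,\mathfrak R(\varepsilon)$, then $\mathbb P(W\le\varepsilon)\ge1-\alpha$ throughout $\mathcal M(B,k,r)$.
3. *Impossibility.* If $0<r\le c\,\mathfrak R(\varepsilon)/\Lambda$ and $\mathcal M(B,k,r)$ is nonempty, then every estimator $\tilde\beta$ satisfies
$$
\sup_{\mathcal M(B,k,r)}\mathbb P(|\tilde\beta-\beta|>\varepsilon)\ge\tfrac13 .
$$

Each term in $\mathfrak R$ is a separate obstruction. The term $\varepsilon^{-2}$ remains when $g$ is known. The term $\mathfrak S$ is the cost of spreading the signal over many smooth modes. The terms $k$ and $\mathfrak D$ count vertices that can be detached from their neighbors, by a fracture or because their edges are weak. Variation on those vertices can be exactly indistinguishable from confounding.

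The theorem also supplies a guardrail: abstain when $W>\varepsilon$. On any graph, however badly wired, the probability of reporting an estimate with error above $\varepsilon$ is at most $\alpha$. The rule stops abstaining within a factor $C_\alpha\Lambda^4/c$ of the strength below which no method is reliable.

For the next result, the graph and all parameters may vary along a sequence.

**Theorem 4 (Threshold for recovery and oracle inference).**

1. Suppose $r/(\Lambda^4\mathfrak F)\to\infty$. Along every sequence of models in $\mathcal M(B,k,r)$, $\cos^2(h,Hg)\to1$ in probability and
$$
\sqrt{r(g)}\,(\hat\beta-\beta)=\frac{\langle Hg,\xi\rangle}{\|Hg\|}+o_p(1). \tag{6}
$$
If $\min_i\mathbb E\xi_i^2$ is bounded away from zero, then, with $\hat\xi=H(y-\hat\beta x)$,
$$
\frac{|\langle h,x\rangle|\,(\hat\beta-\beta)}{(\sum_ih_i^2\hat\xi_i^2)^{1/2}}\rightsquigarrow N(0,1).
$$
2. Suppose $r\to\infty$ and $r\Lambda^2/\mathfrak F\to0$. Then no estimator of $\beta$ has error $O_p(r^{-1/2})$ uniformly over $\mathcal M(B,k,r)$. Moreover, every nonzero estimate $\tilde g(x,y)$ satisfies
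$$
\inf_{\mathcal M(B,k,r)}\mathbb E\cos^2(\tilde g,Hg)\to0 .
$$

Expansion (6) is that of the infeasible estimator that uses $g$ as its instrument. First-stage recovery is thus the right requirement for oracle inference. Consistency is governed by $\mathfrak R(1)$, which can be much smaller than $\mathfrak F$.

## 7. Operating Regimes

**Grids.** On a unit-weight cubic grid of fixed dimension $d$, $\mu_j\asymp(j/n)^{2/d}$. Piecewise Lipschitz first stages correspond to $B\asymp n^{1-2/d}$. For $d\le4$ and $n^{-1/2}\le\varepsilon\le1$, formula (2) gives
$$
\mathfrak R(\varepsilon)\asymp\varepsilon^{-2}+k+n^{d/(d+4)}\varepsilon^{-4/(d+4)},\qquad
\mathfrak F\asymp k+n^{d/(d+2)} .
$$
On a path with boundedly many jumps, consistency therefore begins near strength $n^{1/5}$ and recovery near $n^{1/3}$. For $d>4$ the degree term overtakes the spectral term, and $\mathfrak R(1)\asymp k+n^{1-2/d}$.

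A Lipschitz interface has $k=O(n^{1-1/d})$. When $r\asymp n$, Theorem 4 gives root-$n$ inference in every dimension, with no jump gap or pilot condition.

**Fixed linear instruments.** Take a unit-weight path with $B=0$ and $k=2$, so that $\mathfrak R(1)=3$. Let $g$ be the indicator of an interval of $p\le n/2$ vertices, so that $r(g)\asymp p$. A jackknife instrument $Mx$ uses a fixed matrix with zero diagonal. With unit noise variance,
$$
\mathbb E\langle Mx,x\rangle=g^\top Mg,\qquad \mathbb E\|Mx\|^2\ge\|M\|_{\rm F}^2 .
$$
The matrices $gg^\top/p$ of disjoint intervals are orthonormal. By Bessel's inequality, some interval has $|g^\top Mg|\le p\lfloor n/p\rfloor^{-1/2}\|M\|_{\rm F}$. The worst-case signal-to-noise ratio of every such instrument therefore vanishes when $r\ll n^{1/3}$. Theorem 3 needs only polylogarithmic strength.

## 8. Limitations

The bounds differ by logarithmic factors, which we have not optimized. They are worst-case over $\mathcal G(B,k)$, so a particular first stage may be usable below the frontier. Theorem 3(1) still applies in that case.

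The outcome equation is linear, smoothness is of first order, and the procedure uses a known bound on the noise scale. Independence across units is essential to the validity proof, so graph-correlated residuals are not covered. We report no experiments and make no claim about the percentile conductance rule of [1].

## 9. Conclusion

Under fractured geometry, the variation needed to learn a causal coefficient is determined up to logarithms by the spectrum, the degrees, and the two budgets $B$ and $k$. One signal-independent order suffices to reach that limit on every graph. With graph-matched folds, the usual relevance statistic becomes a finite-sample error bar, and maximizing it is a near-optimal way to select the first stage.

## Appendix A. Proofs

A $q$-forest is a weighted random spanning tree of the graph with an added sink, joined to every vertex by an edge of weight $q$. We use three standard facts [17; 18, Chapters 2 and 4].

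- **Wilson.** The path from $i$ to its root is distributed as the loop erasure of the continuous-time walk with rates $w$, started at $i$ and stopped at an independent exponential time of rate $q$.
- **Kirchhoff.** $\mathbb P(e\in\Phi)=w_eb_e^\top(qI+L)^{-1}b_e\le\ell_e$.
- **Foster.** $\sum_e\ell_e=n-1$.

### A.1 One Round

**Lemma 5.** For a round with active set $A$ and parameter $p$:

(a) each $\gamma_i$ has the law of the path from $i$ to its root in a $q$-forest;

(b) the expected number of passages through an edge $e$ is at most $\ell_e$;

(c) $\mathbb E|A'|\le\frac34|A|+4p$.

*Proof.* (a) The exponential race gives $Y_i\sim S(i,\cdot)$. Hence $\Phi$ and $\Phi_i$ are independent $q$-forests. Switching is symmetric in this pair. On the event that $i$ switches, its paths in $\Phi$ and $\Phi_i$ therefore have the same law.

(b) By the same symmetry, the expected number equals
$$
\mathbb P(\text{a nonswitching active vertex uses }e)+\sum_{i\in A}\mathbb P(i\text{ switches and its path in }\Phi\text{ uses }e).
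$$
A switching vertex is alone in $\Phi$, so these events are pairwise disjoint. Each implies $e\in\Phi$. Apply Kirchhoff's formula.

(c) We first bound $\Sigma=\sum_u\max_{i\in A}S(i,u)$. The positive probability vector $\pi=S(i,\cdot)$ satisfies $L\pi=q(\mathbf 1_i-\pi)$. Put $\psi_i=\sqrt\pi$. Since $4(\sqrt a-\sqrt b)^2\le(a-b)(\log a-\log b)$,
$$
4\psi_i^\top L\psi_i\le\langle L\pi,\log\pi\rangle
=q\Big(\log\pi_i-\sum_u\pi_u\log\pi_u\Big)\le q\log n .
$$
Let $P$ project onto $\phi_0,\dots,\phi_{p-1}$. Then $\|(I-P)\psi_i\|^2\le q\log n/(4\mu_p)=1/80$.

Assign each $u$ to one maximizer $i\in A$ of $S(i,u)$, and call the resulting disjoint sets $D_i$. Put $m_i=\sum_{u\in D_i}S(i,u)$. For $m_i>0$, the vectors $\chi_i=\psi_i\mathbf 1_{D_i}/\sqrt{m_i}$ are orthonormal, and
$$
\sqrt{m_i}=\langle\chi_i,\psi_i\rangle\le\|P\chi_i\|+\|(I-P)\psi_i\| .
$$
Squaring and summing, with $\sum_i\|P\chi_i\|^2\le p$, gives $\Sigma\le2p+|A|/40$.

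Each $Z_i=\min_uE_u/S(i,u)$ is standard exponential. If $Y_i=u$ and $Z_i\le2$, then $E_u\le2\max_{i'\in A}S(i',u)$. Thus
$$
\mathbb E|\{Y_i:i\in A\}|\le\exp(-2)|A|+2\Sigma .
$$

Let $a_i$ be the probability that $i$ is not alone. Active vertices that are not alone in $\Phi$ share their endpoints in groups of at least two. Vertex $i$ is alone in $\Phi$ without switching with probability $a_i(1-a_i)$. Every other active vertex ends at its $Y_i$. Since $a/2+a(1-a)\le9/16$,
$$
\mathbb E|A'|\le\Big(\frac9{16}+\exp(-2)+\frac1{20}\Big)|A|+4p\le\frac34|A|+4p. \qquad\square
$$

### A.2 Proof of Theorem 1

*The order exists.* Within a round, a passage set is either a singleton or the intersection of a descendant subtree of $\Phi$ with the nonswitching active vertices. Such sets are nested or disjoint, and each lies in one fiber of the endpoint map. Their preimages under $X_{t-1}$ are unions of blocks of $\mathcal P_{t-1}$ inside one block of $\mathcal P_t$. Every set from an earlier round lies in one block of $\mathcal P_{t-1}$. Hence all the sets in Section 4.1 are nested or disjoint.

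*The number of blocks.* We have $|\mathcal P_0|=n_0$ and $\frac34\cdot28\cdot\frac87+4=28$. Lemma 5(c) and induction give $\mathbb E|\mathcal P_t|\le28n_t$. Let $t=t(j)$ be the last index with $n_t\ge j+1$. Then $n_t<\frac87(j+1)$, so $\mathbb E|\mathcal P_t|\le32(j+1)$. Every round $l\le t$ has rate
$$
q_l\ge\mu_{j+1}/(20\log n). \tag{7}
$$
If $t=0$, take $f=g$ and $s=\varrho=0$. Assume now that $t\ge1$.

*The decomposition.* On directed edges write $g_{u'}-g_u=\omega_F(u,u')+\omega(u,u')$, with $\omega_F$ supported on $F$ and $\omega$ on its complement. Both functions are antisymmetric. Extend them additively to paths. Let $\Gamma_i$ be the path followed from $i$ during the first $t$ rounds. Then $g=f+s+\varrho$ with
$$
f_i=g_{X_t(i)},\qquad s_i=-\omega_F(\Gamma_i),\qquad\varrho_i=-\omega(\Gamma_i).
$$
The vector $s$ is a linear combination of interval indicators, one for each passage through $F$. Lemma 5(b) gives $\mathbb E\,\mathrm{br}(s)\le2T\ell(F)\le15\ell(F)\log n$.

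*Restoring loops.* Start the continuous-time walk at a uniform vertex $I$. Cut it into $t$ consecutive segments with independent exponential durations of rates $q_1,\dots,q_t$. Call the whole trajectory $\Omega$. By Lemma 5(a) and the Markov property, the loop erasures of the segments have the joint law of the $t$ pieces of $\Gamma_I$.

A segment of rate $q$ started at $u_0$ has jump sequence $(u_0,\dots,u_N)$ with probability
$$
q\prod_{l<N}w_{u_lu_{l+1}}\Big/\prod_{l\le N}(q+d_{u_l}).
$$
A sequence with loop erasure $(z_0,\dots,z_b)$ decomposes uniquely into the edges of that path and one closed walk at each $z_l$ that avoids $z_0,\dots,z_{l-1}$. Reversing all these closed walks preserves the probability and the loop erasure, and it negates their contribution to $\omega$.

Consequently, the conditional mean of $\omega(\Omega)$ given all $t$ loop erasures is the sum of $\omega$ over those erasures. Jensen's inequality gives
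$$
\mathbb E\|\varrho\|^2\le n\,\mathbb E\,\omega(\Omega)^2 .
$$

*Time reversal.* Condition on the total duration $\theta$. Let $D$ be the time integral along $\Omega$ of the function $u\mapsto\sum_{u'}w_{uu'}\omega(u,u')$. Then $\omega(\Omega)-D$ is the terminal value of a compensated jump martingale. By stationarity, its second moment is $2\theta\mathcal E_F(g)/n$.

Time reversal preserves the law of $\Omega$, fixes $D$, and negates $\omega(\Omega)$. Hence $\mathbb E[D\,\omega(\Omega)\mid\theta]=0$, and so $\mathbb E[\omega(\Omega)^2\mid\theta]\le2\theta\mathcal E_F(g)/n$. By (7),
$$
\mathbb E\|\varrho\|^2\le2\mathcal E_F(g)\sum_{l\le t}q_l^{-1}\le300(\log n)^2\,\mathcal E_F(g)/\mu_{j+1}. \qquad\square
$$

### A.3 Proof of Proposition 2

Adding a constant to $g$ changes neither $h_t$ nor $\langle h_t,x\rangle$. We may therefore assume $g=Hg$. Its entries differ by at most 2, and $\|g\|^2=r\le n$. Fix $F$ as in the definition of $\mathcal G(B,k)$. Call the randomness of Sections 4.1 and 4.2 *auxiliary*.

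*Imputation.* Two vertices in a cell can be compared through the center of their star. At most two entries per cell are altered by $J_a$. Therefore
$$
\|J_ag-g\|^2\le4\sum_i(g_i-g_{i^+})^2 .
$$
The $m$ vertices of smallest degree contribute at most $4m$ to the sum. For the other vertices, edges outside $F$ contribute at most $2B/d_{(m+1)}$ in expectation. An edge $e$ at $i$ has effective resistance at least $1/d_i$, so $w_e/d_i\le\ell_e$. Edges in $F$ therefore contribute at most $8k$. Thus
$$
\mathbb E\|J_ag-g\|^2\le C\Delta . \tag{8}
$$

*Centering.* The two fold sums of $g$ are opposite. Because the coins are fair and independent, each has second moment at most $3r/4$. Since $|V_a|\ge n/3$,
$$
\mathbb E\|g-H_1g-H_2g\|^2\le\frac{9r}{2n}\le\frac92 . \tag{9}
$$

*Thresholding.* Write $\Pi=\Pi_t$, $Q=I-\Pi$, and $J=J_a$. Theorem 1 gives $Qg=Qs+Q\varrho$. Since $\eta$ is 1-Lipschitz,
$$
\|\mathcal T_t(Jx)-g-\Pi Jv\|\le2\|Jg-g\|+2\|\varrho\|+\|\eta(Qs+QJv)-Qs\| . \tag{10}
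$$
The vector $Qs$ sums to zero and vanishes on every block where $s$ is constant. It has at most $3\,\mathrm{br}(s)$ breaks, and hence at most $3\,\mathrm{br}(s)\lceil\log_2n\rceil$ nonzero Haar coefficients.

Given the auxiliary randomness, each Haar coefficient $\zeta$ of $QJv$ is sub-Gaussian with variance proxy 3. Consider the mean square of the last term in (10). A nonzero coefficient of $Qs$ contributes at most $\mathbb E(\tau+|\zeta|)^2\le2\tau^2+6$. A zero coefficient contributes
$$
\mathbb E(|\zeta|-\tau)_+^2\le\int_0^\infty4u\exp\{-(\tau+u)^2/6\}\,du\le12/n .
$$
By (8) and Theorem 1, the left side of (10) has mean square at most $C\Delta$.

*Assembly.* Combining this bound with (9),
$$
h_t=g+Mv+R,\qquad M=H_1\Pi J_2+H_2\Pi J_1,\qquad\mathbb E\|R\|^2\le C\Delta .
$$
Here $M$ is independent of $v$, $\|M\|_{\rm op}^2\le12$, and $\|M\|_{\rm F}^2\le6|\mathcal P_t|$. This proves the first bound in (5) and gives $\mathbb E\langle Mv,g\rangle^2\le12r$.

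Given the auxiliary randomness, the restriction of $h_t$ to a fold is independent of the errors in that fold. Hence
$$
\mathbb E\langle h_t,v\rangle^2\le2\mathbb E\|h_t\|^2\le C(r+j+\Delta).
$$
The second bound now follows from
$$
\langle h_t,x\rangle-r=\langle Mv,g\rangle+\langle R,g\rangle+\langle h_t,v\rangle,
$$
the Cauchy–Schwarz inequality, and $r,\Delta\ge1$. $\square$

### A.4 Proof of Theorem 3

**Validity.** Let $h_t^a=h_t\mathbf 1_{V_a}$. Condition on the auxiliary randomness and on the other fold. Assumption 1 gives
$$
\mathbb P\big(|\langle h_t^a,\xi\rangle|>z_\alpha\|h_t^a\|/\sqrt2\big)\le2\exp(-z_\alpha^2/4)=\frac\alpha{2(T+1)} .
$$
With probability at least $1-\alpha$, we therefore have $|\langle h_t,\xi\rangle|\le z_\alpha\|h_t\|$ for all $t$. Since $h\perp\mathbf 1$, we have $\hat\beta-\beta=\langle h,\xi\rangle/\langle h,x\rangle$ whenever $W<\infty$. The claim follows.

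**Attainment.** Take $j$ and $m$ attaining $\mathfrak S(\varepsilon)$ and $\mathfrak D$, and abbreviate $\mathfrak R=\mathfrak R(\varepsilon)$. Then $\Delta\le\Lambda^3\mathfrak R$, $\sqrt j\le\varepsilon\mathfrak R$, and $\varepsilon^{-2}\le\mathfrak R$. Write $r=r(g)$, and suppose $r\ge K\Lambda^3\mathfrak R$ with $K\ge1$. At $t=t(j)$, Proposition 2 gives
$$
\mathbb E(\langle h_t,x\rangle-r)^2\le\frac{Cr^2}K,\qquad
\mathbb E\|h_t\|^2\le C(r+j)\le\frac{C\varepsilon^2r^2}{K\Lambda^3}.
$$
The ratio $z_\alpha^2/\Lambda$ is bounded in terms of $\alpha$. Take $K$ large, depending only on $\alpha$. By Markov's inequality, with probability at least $1-\alpha$, both $\langle h_t,x\rangle\ge r/2$ and $z_\alpha\|h_t\|\le\varepsilon r/2$. On that event $W\le z_\alpha/\sqrt{n\kappa_t}\le\varepsilon$.

**Impossibility.** Put $b=2\varepsilon$. We construct two priors on models, with $\beta=b$ and $\beta=-b$. Each gives mass at least $0.9$ to $\mathcal M(B,k,r)$, and the two marginal laws of $(x,y)$ have Kullback–Leibler divergence at most $1/50$. By Pinsker's inequality their total variation distance is at most $0.1$. Any estimator then errs by more than $\varepsilon$ with average probability at least $0.45$. It does so with probability at least $0.35$ at some model in the class.

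Let $\nu,\nu'$ be independent $N(0,\sigma^2I)$ vectors with $\sigma^2=1/10$. In Cases 1 and 2 take
$$
x=g+\nu,\qquad y=\beta Hg+\nu' . \tag{11}
$$
This is (1) with $\xi=\nu'-\beta\nu$ and a suitable intercept. Assumption 1 holds because $|\beta|\le2$. Put $\delta=1/4000$.

*Case 1: $r\le\delta\varepsilon^{-2}$.* Shrink any admissible $g$ until its strength is exactly $r$, and use it under both hypotheses. The divergence is $80\varepsilon^2r\le1/50$.

From now on $r>\delta\varepsilon^{-2}\ge\delta$. For $c\le\delta/4$ we have $\varepsilon^{-2}\le\mathfrak R/4$. Hence one of $\mathfrak S(\varepsilon)$, $k$, and $\mathfrak D$ is at least $\mathfrak R/4\ge r\Lambda/(4c)$.

*Case 2: $\mathfrak S(\varepsilon)\ge r\Lambda/(4c)$.* Let $j<n$ be the largest index with $\sqrt j\,\mu_j\le\varepsilon B$. Then $\mathfrak S(\varepsilon)\le2\sqrt{j+1}/\varepsilon$. Since $\varepsilon^2r^2\ge\delta^2$, a small $c$ forces $j\ge1$, and then
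$$
j\ge\frac{\varepsilon^2r^2\Lambda^2}{128c^2}\ge\frac{\delta r\Lambda^2}{128c^2}. \tag{12}
$$
Under both hypotheses draw $g=a\sum_{l=1}^j\zeta_l\phi_l$, with independent standard normal $\zeta_l$ and $a^2=2r/j$. Chebyshev's inequality, Markov's inequality, and a union bound give
$$
\mathbb P(r(g)<r)\le\frac8j,\qquad
\mathbb P(g^\top Lg>B)\le\frac{2r\varepsilon}{\sqrt j},\qquad
\mathbb P(\|g\|_\infty>1)\le2n\exp\Big(-\frac j{4r}\Big).
$$
By (12), their sum is at most $0.1$ for small $c$.

In the eigenbasis, the coordinate pairs of $(x,y)$ are independent, and only $j$ of them depend on the hypothesis. For those, $x_l\sim N(0,a^2+\sigma^2)$ under both hypotheses. Given $x_l$, the variable $y_l$ is normal with mean $\pm ba^2x_l/(a^2+\sigma^2)$ and a common variance of at least $\sigma^2$. The total divergence is at most
$$
2jb^2a^4/\sigma^4=3200\,\varepsilon^2r^2/j,
$$
which is at most $1/50$ for small $c$, by (12).

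*Case 3: $k$ or $\mathfrak D$ is at least $r\Lambda/(4c)$.* Put $a=1/8$. We find a set $U$ of $m\ge r/(8c)-1$ vertices such that every $g$ supported on $U$ with entries $\pm a$ belongs to $\mathcal G(B,k)$.

If $k$ is the large term, take the $m=\lfloor k/2\rfloor$ vertices with smallest $\sum_{e\ni i}\ell_e$. By Foster's identity, their incident edges have total leverage at most $2m\le k$. Let $F$ consist of these edges.

If $\mathfrak D$ is the large term, let $m\le n$ be largest with $md_{(m)}\le B$, allowing $m=0$. Then $\mathfrak D\le2m+1$. Take the $m$ vertices of smallest degree, and note that $g^\top Lg\le2\sum_id_ig_i^2\le B$.

Let $\zeta,\zeta'$ have independent uniform signs on $U$ and vanish elsewhere. Set
$$
x=a(\zeta+\zeta')+\nu,\qquad y=ab(\zeta-\zeta')+\nu' .
$$
This single law has two representations of the form (1):
$$
\begin{aligned}
\beta&=b,& g&=a\zeta,& v&=a\zeta'+\nu,& \xi&=-2ab\zeta'+\nu'-b\nu;\\
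\beta&=-b,& g&=a\zeta',& v&=a\zeta+\nu,& \xi&=2ab\zeta+\nu'+b\nu .
\end{aligned}
$$
In both, the errors are independent of $g$, independent across vertices, and sub-Gaussian with variance proxy at most $3/4$. The divergence is zero. Finally, $r(g)=a^2m-(\mathbf 1^\top g)^2/n$ is at least $a^2m/2$ with probability at least $1-2/m$. For small $c$ we have $a^2m/2\ge r$ and $m\ge20$. $\square$

### A.5 Proof of Theorem 4

**Part 1.** Center $g$ as before, and write $r=r(g)$ and $u_*=g/\sqrt r$. Apply the Courant–Fischer principle to vectors supported on the $j+2$ vertices of smallest degree. This gives $\mu_{j+1}\le2d_{(j+2)}$, which also holds by convention when $j=n-1$. Use Proposition 2 with $j$ attaining $\mathfrak F$ and $m=j+1$. At $t_0=t(j)$,
$$
\mathbb E\|h_{t_0}-g\|^2\le C\Lambda^3\mathfrak F=o(r/\Lambda).
$$

Let $P_t$ project onto the span of $h_t^1$, $h_t^2$, $g\mathbf 1_{V_1}$, and $g\mathbf 1_{V_2}$. This span is an orthogonal sum of two spaces of dimension at most two, one in each fold. Each is determined by the auxiliary randomness and the other fold. Hence $\mathbb E\|P_tv\|^2\le4$ and $\mathbb E\|P_t\xi\|^2\le4$, so
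$$
Z:=\max_t(\|P_tv\|+\|P_t\xi\|)=O_p(\sqrt\Lambda).
$$

By (5), $\kappa_{t_0}>0$ with probability tending to one, so $h_{t_0}$ and $h$ are nonzero. Put $u_t=\pm h_t/\|h_t\|$, with the sign making $\langle u_t,u_*\rangle\ge0$. Then $\sqrt{n\kappa_t}=|\langle u_t,x\rangle|$ is within $Z$ of $\sqrt r\langle u_t,u_*\rangle$. Since $\hat t$ maximizes $\kappa_t$,
$$
\|u_{\hat t}-u_*\|^2\le\|u_{t_0}-u_*\|^2+\frac{4Z}{\sqrt r}
\le\frac{4\|h_{t_0}-g\|^2}r+\frac{4Z}{\sqrt r}=o_p(1/\Lambda). \tag{13}
$$
This proves recovery. It also gives $|\langle u_{\hat t}-u_*,\xi\rangle|\le Z\|u_{\hat t}-u_*\|=o_p(1)$ and $\langle u_{\hat t},x\rangle/\sqrt r\to1$ in probability. These two facts prove (6).

Since $\|u_*\|_\infty^2\le4/r\to0$, Lyapunov's theorem applies to $\langle u_*,\xi\rangle$. For the same reason, $\sum_iu_{*i}^2(\xi_i^2-\mathbb E\xi_i^2)=o_p(1)$. Both $\|\xi\|_\infty$ and $\|Hx\|_\infty$ are $O_p(\sqrt\Lambda)$, so (6) yields $\|\hat\xi-\xi\|_\infty=o_p(1)$. With $\odot$ denoting the entrywise product, (13) gives
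$$
\|u_{\hat t}\odot\hat\xi-u_*\odot\xi\|\le\|\hat\xi-\xi\|_\infty+\|\xi\|_\infty\|u_{\hat t}-u_*\|=o_p(1).
$$
Slutsky's theorem gives the normal limit.

**Part 2.** Here $\mathfrak F\to\infty$. There is a subspace of $\mathbf 1^\perp$, of dimension $p\ge c\mathfrak F$, whose elements with $\|g\|^2\le p$ and $\|g\|_\infty\le1$ lie in $\mathcal G(B,k)$. If $k\ge\mathfrak F/3$, take the sum-zero vectors on the first set $U$ of Case 3. Otherwise take the span of $\phi_1,\dots,\phi_p$, where $p<n$ is largest with $p\mu_p\le B$. The minimum in $\mathfrak F$ is then at most $2p+1$.

Draw $g$ from the isotropic Gaussian on this subspace, with coordinate variance $a^2=2r/p=o(\Lambda^{-2})$. Take $\beta=0$ and independent standard normal errors. With probability tending to one, $r\le\|g\|^2\le3r$ and $\|g\|_\infty\le1$, so the model lies in $\mathcal M(B,k,r)$. In particular, that class is nonempty.

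The posterior mean of $g$ has mean squared norm at most $pa^4=2ra^2$, and the posterior covariance is at most $a^2I$. Every unit vector $u(x,y)$ therefore satisfies
$$
\mathbb E\langle u,g\rangle^2\le(2r+1)a^2=o(r).
$$
This proves the statement about $\tilde g$.

Finally, fix $K\ge1$ and put $\varepsilon=K/\sqrt r$, which is eventually at most one. For each $j$, one of $k$, $j$, and $B/\mu_{j+1}$ is at least $\mathfrak F/4$. Hence
$$
\frac{\mathfrak R(\varepsilon)}{r\Lambda}\ge\min\Big\{\frac{\mathfrak F}{4r\Lambda},\ \frac1{2K}\sqrt{\frac{\mathfrak F}{r\Lambda^2}}\Big\}\to\infty .
$$
By Theorem 3(3), the worst-case probability of an error above $K/\sqrt r$ is eventually at least $1/3$. Since $K$ is arbitrary, the proof is complete. $\square$
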